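\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\mX}{\mathcal X}
\newcommand{\mY}{\mathcal Y}
\newcommand{\mA}{\mathcal A}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\tr}{tr}

\title{Quantum Min-Entropy Sampling from Long Blocks and \\ Asymptotically Tight Bounds for One-Way Disjointness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wullschleger's \emph{min-entropy sampling} theorem implies that a one-way protocol with $Rkn$ qubits, for a constant $R<1$, solves $k$ instances of disjointness on $n$ elements with probability at most $2^{-\Omega(k)}$. We determine how far this bound can be improved. For fixed $0<R<1$ and $n,k\to\infty$, the best worst-case success probability with shared randomness is $(\Phi(R)+o(1))^k$, where $\Phi$ is given by an explicit formula in the capacity of the Z-channel. A classical protocol attains it, and entanglement only halves the number of qubits. The bound is exponentially stronger than any that the reduction to random access codes can give. A single instance with error $1/3$ takes $(\log_2\frac54+o(1))n$ qubits without entanglement.

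The main tool is a sampling theorem for any strategy that is applied independently to each of $k$ blocks, even if it depends on the data. It reduces $k$ blocks to one, with an additive loss per block that is negligible for short samples from long blocks.

Finally, we give a strategy on blocks of two bits for which quantum side information is exponentially better than all classical side information with the same min-entropy.
\end{abstract}

\section{Introduction}

Suppose that Alice holds $k$ subsets of $[n]$, and that Bob holds $k$ others. Alice sends one message of $Rkn$ qubits, and Bob has to say for each of the $k$ pairs whether the two sets are disjoint. For $R=1$ he can always succeed. We would like to know his best chance for $R<1$.

If Bob's sets have one element each, he is asked for $k$ bits of Alice's input, and the message is a \emph{random access code}. For $k=1$ and error $\eps$, Nayak's bound \cite{Nayak} then shows that $(1-H(\eps))n$ qubits are needed, where $H$ is the binary entropy function. This was observed by Buhrman and de~Wolf in \cite{BW}. Ben-Aroya, Regev and de~Wolf extended the reduction to $k$ instances in \cite{BRW}, and obtained a success probability of $2^{-\Omega(k)}$ for $R<1/(2\ln 2)$. In \cite{Wul}, Wullschleger reached every $R<1$. He used \emph{min-entropy sampling}, which K\"onig and Renner had first proved for quantum side information in \cite{KR}, and he asked whether his results extend to non-uniform samples. Dupuis, Fawzi and Wehner improved his exponent in \cite{DFW}.

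This approach has a limit. If Bob's sets have at most one element, the classical codes of Ambainis, Nayak, Ta-Shma and Vazirani \cite{ANTV} succeed with probability $(1-H^{-1}(1-R))^k$, using $Rkn+O(k\log n)$ bits. No bound for random access codes can take the reduction below this value.

There are also general direct product theorems for one-way quantum communication. The theorem of Jain and Kundu \cite{JK} applies to all relations, but loses constant factors in both the rate and the exponent. Suruga used \cite{Wul} in \cite{Sur} to find, for each fixed total function, the exact rate below which the success probability decays exponentially. He left the optimal exponent open. For classical messages and a fixed memoryless source, such exponents were studied by Watanabe in \cite{Wat}. For a single instance of disjointness, Braverman, Garg, Pankratov and Weinstein \cite{BGPW} found the leading constant for classical two-way protocols with vanishing error, and its dependence on the error was studied in \cite{DFHL}.

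\subsection{Contribution}

We prove two results on sampling that together give the exact exponent as $n\to\infty$.

The first is Theorem~\ref{thm:product} in Section~\ref{sec:product}. A string consists of $k$ blocks, and each block is sampled by the same strategy with independent randomness. The strategy is arbitrary, and may depend on the content of the block. The theorem shows that, up to an explicit error term, an adversary with limited quantum knowledge of the string does best by dividing this knowledge among the blocks. The error term depends only logarithmically on the number of possible samples from a block.

The second is Theorem~\ref{thm:Z} in Section~\ref{sec:Z}. It turns a disjointness test with two-sided error into a code for single bits with almost no false positives. This brings in the capacity of the \emph{Z-channel},
\[ C(t) := \log\left(1+t(1-t)^{(1-t)/t}\right)\;,\qquad C(0)=0,\quad C(1)=1\;. \]
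For $0<R<1$, let $\Omega_R:=\{(\theta,t)\in[0,1]^2 : \theta\, C(t)\leq R\}$ and
\[ \Phi(R) := \inf_{u>0}\ \max_{(\theta,t)\in\Omega_R}\ \frac{(u+t)^\theta}{1+u}\;. \]
We say that a one-way protocol has \emph{cost} $m$ if it uses $m$ qubits and shared randomness, or $m$ bits and entanglement, or $m/2$ qubits and entanglement. Its \emph{success probability} is the probability that all answers are correct, on the worst input.

\begin{corollary}\label{cor:many}
Fix $0<R<1$. Every one-way protocol of cost at most $Rkn$ for $k$ instances of disjointness on $[n]$ has success probability at most
\[ \big(\Phi(R)+o(1)\big)^k\;, \]
where $o(1)$ tends to $0$ as $n\to\infty$, uniformly in $k$. There is a classical protocol with shared randomness that sends $Rkn+O(k\log n)$ bits and has success probability at least $\Phi(R)^k/(k+2)^3$.
\end{corollary}

The function $\Phi$ is continuous, so the two bounds have the same exponent as $n,k\to\infty$. For one instance we get the exact leading constant.

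\begin{corollary}\label{cor:one}
Fix $0<\eps<\frac12$. Every one-way protocol for disjointness on $[n]$ with error at most $\eps$ has cost at least
\[ C\left(\frac{1-2\eps}{1-\eps}\right) n-o(n)\;. \]
A classical protocol with shared randomness attains this with $+O(\log n)$ in place of $-o(n)$.
\end{corollary}

By superdense coding, both corollaries are tight in each of the three models. For $\eps=\frac13$ the constant is $\log\frac54\approx 0.322$, while Nayak's bound gives $0.082$.

At the rate $R=\log\frac54$, solving the $k$ instances separately succeeds with probability $(2/3)^k$. The optimum is about $0.725^k$, and the reduction to random access codes cannot get below about $0.821^k$. Lemma~\ref{lem:compare} shows that the three bases differ for every $0<R<1$.

For disjointness on a large set, classical messages thus reach the best exponent. This does not hold for all sampling strategies. Theorem~\ref{thm:example} in Section~\ref{sec:example} gives a strategy that reads one bit from each pair, for which a quantum code is better than all classical ones by a factor $2^{\Omega(k)}$, with a small constant. An optimal extension of \cite{Wul} to non-uniform samples can therefore not be the classical bound.

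\section{Preliminaries}

Logarithms are binary, $[n]:=\{1,\dots,n\}$, and $H^{-1}$ takes values in $[0,\frac12]$. All Hilbert spaces have finite dimension. A scalar in an operator expression stands for that multiple of the identity.

We write a cq-state as $\rho_{XQ}=\sum_{x\in\mX}|x\rangle\langle x|\otimes\rho_x$, where $\sum_x\tr\rho_x=1$. Its \emph{min-entropy} $H_{\min}(X\mid Q)$ is minus the logarithm of the best probability of guessing $X$ from $Q$. By \cite{KRS}, this probability is the least trace of an operator that dominates every $\rho_x$. The min-entropy is at most the von Neumann entropy $H(X\mid Q)$, see \cite{Tom}.

We call $\log|\mX|-H_{\min}(X\mid Q)$ the \emph{deficiency} of the state. It is at most $m$ if and only if there is a state $\sigma$ with
\begin{equation}\label{eq:def}
\rho_x\leq \frac{2^m}{|\mX|}\,\sigma\qquad\text{for all }x\in\mX\;.
\end{equation}
If Alice's input to a protocol of cost $m$ is uniform on some set $\mX$, then the input and Bob's registers form a state of deficiency at most $m$. Indeed, let $M$ be the message and $\varphi_B$ the state of Bob's part of the shared resource. For each input, Bob's state is at most $1_M\otimes\varphi_B$ if $M$ or $B$ is classical, and at most $(\dim M)\,1_M\otimes\varphi_B$ in general.

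The Z-channel with parameter $t$ maps $0$ to $0$, and maps $1$ to $1$ with probability $t$ and to $0$ otherwise. If the input is $1$ with probability $\alpha$, the mutual information is
\[ I(\alpha,t):=H(\alpha t)-\alpha H(t)\;, \]
and $C(t)=\max_\alpha I(\alpha,t)$. The function $I$ is continuous on $[0,1]^2$, concave in $\alpha$, and convex and non-decreasing in $t$. The function $C$ is continuous, convex and strictly increasing.

We use the operator norm $\|A\|$ and the Schatten norms $\|A\|_q:=(\tr|A|^q)^{1/q}$ for $q>1$. The functions $\ln A$ and $A^{1/q}$ are operator monotone, and $A^2$ is operator convex \cite{Bhatia}. If $0\leq A\leq B$ and $M\geq0$, then
\begin{equation}\label{eq:mono}
\|A^{\frac1{2q}}MA^{\frac1{2q}}\|_q\leq\|B^{\frac1{2q}}MB^{\frac1{2q}}\|_q\;,
\end{equation}
because the left side equals $\|M^{1/2}A^{1/q}M^{1/2}\|_q$. Jensen's trace inequality \cite{HP} says that for Hermitian $\chi_r$ with $\int\chi_r^2\,dr=1$ and for $Z_r\geq0$,
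\begin{equation}\label{eq:jensen}
\tr\Big(\int\chi_rZ_r\chi_r\,dr\Big)^q\leq\int\tr(\chi_rZ_r^q\chi_r)\,dr\;.
\end{equation}
It follows by applying the scalar inequality to each eigenvector of the operator on the left.

Finally, we need the minimax theorem \cite{Sion}. Let $U$ and $V$ be convex subsets of Euclidean spaces, with $U$ compact. If $F$ is continuous on $U\times V$, concave in the first argument and convex in the second, then $\max_U\inf_VF=\inf_V\max_UF$.

\section{A Bound for Many Blocks from a Bound for One Block}\label{sec:product}

A \emph{sampling strategy} consists of finite sets $\mX$, $\mY$ and $\mA$, a conditional distribution $\mu(y\mid x)$, and a function $f:\mX\times\mY\to\mA$. On a block $x$ it draws $y$ from $\mu(\cdot\mid x)$. The adversary is told $y$ and has to guess the sample $f(x,y)$. For example, $y$ may be a set of positions and $f(x,y)$ the substring at these positions.

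For a family of operators $B=(B^y_a)_{y\in\mY,a\in\mA}$, we write
\[ B(x):=\sum_y\mu(y\mid x)\,B^y_{f(x,y)}\;. \]
An adversary who answers $y$ by measuring the POVM $(E^y_a)_a$ succeeds with probability $\sum_x\tr(\rho_xE(x))$.

On $k$ blocks we draw $y_1,\dots,y_k$ independently given $x_1,\dots,x_k$, and all $k$ samples have to be guessed. This is again a sampling strategy, for which we also use the letters $\mu$ and $f$. Let $\omega_k(m)$ be the supremum of the success probability over all POVMs and all cq-states on $\mX^k$ of deficiency at most $m$. The blocks need not be independent or uniform. Let
\[ \gamma(q):=\sup_{m\geq0}\ \omega_1(m)\,2^{-m/q}\;,\qquad \ell:=\ln(4|\mY||\mA|)\;. \]
Note that $1/|\mA|\leq\gamma(q)\leq1$ and $\ell>1$. Our goal is to bound $\omega_k(m)$ by roughly $2^{m/q}\gamma(q)^k$.

As in \cite{BRW}, we apply induction to an inequality between Schatten norms. We call $\Gamma$ a \emph{$q$-bound} if
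\[ \Ex_x\|B(x)\|_q^q\leq\Gamma^q \]
for all families $B^y_a\geq0$, in any dimension, that satisfy $\|\sum_aB^y_a\|_q\leq1$ for every $y$. Here $x$ is uniform on $\mX$.

\begin{lemma}\label{lem:tensor}
Let $q>1$. If $\Gamma$ is a $q$-bound, then $\omega_k(m)\leq2^{m/q}\,\Gamma^k$. If the defining inequality holds only for diagonal operators, then the conclusion holds for classical $Q$.
\end{lemma}

\begin{proof}
We first show by induction that $\Gamma^k$ is a $q$-bound for $k$ blocks. Take a family $B^{yy'}_{aa'}$ as in the definition, where the primed indices belong to the last $k-1$ blocks. Let
\[ \tilde B^y_a:=|\mX|^{-(k-1)/q}\bigoplus_{x'}\ \sum_{y'}\mu(y'\mid x')\,B^{yy'}_{a\,f(x',y')}\;. \]
For fixed $y$, the induction hypothesis applies to the family $(\sum_aB^{yy'}_{aa'})_{y',a'}$ and gives $\|\sum_a\tilde B^y_a\|_q\leq\Gamma^{k-1}$. Therefore
\[ \Ex_{x,x'}\|B(xx')\|_q^q=\Ex_x\|\tilde B(x)\|_q^q\leq\Gamma^{kq}\;. \]

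Now let $\rho_x\leq c\sigma$ for all $x\in\mX^k$, where $c=2^m/|\mX|^k$, and let $E^y_a$ be the adversary's POVMs. The family $B^y_a:=\sigma^{\frac1{2q}}E^y_a\sigma^{\frac1{2q}}$ satisfies $\|\sum_aB^y_a\|_q=1$. H\"older's inequality and (\ref{eq:mono}) give
\[ \tr(\rho_xE(x))\leq(\tr\rho_x)^{1-\frac1q}\,\big\|\rho_x^{\frac1{2q}}E(x)\rho_x^{\frac1{2q}}\big\|_q\leq(\tr\rho_x)^{1-\frac1q}\,c^{\frac1q}\,\|B(x)\|_q\;. \]
By H\"older's inequality again, the sum over $x$ is at most $(c\sum_x\|B(x)\|_q^q)^{1/q}\leq2^{m/q}\Gamma^k$.

If $Q$ is classical, $\sigma$ and the POVMs can be chosen diagonal. Then all operators in the proof are diagonal.
\end{proof}

We have to show that $\gamma(q)$ is almost a $q$-bound. We start with the case where the sums $\sum_aB^y_a$ are the identity.

\begin{lemma}\label{lem:flat}
For $q>1$ and POVMs $(E^y_a)_a$ in dimension $D$, we have $\Ex_x\|E(x)\|_q^q\leq q|\mA|\,\gamma(q)^q\,D$.
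\end{lemma}

\begin{proof}
Write $\gamma=\gamma(q)$. For $0<v\leq1$, let $\Pi_x$ be the spectral projector of $E(x)$ for $[v,1]$, and let $\nu(v):=\Ex_x\tr\Pi_x/D$. Suppose that $\nu(v)>0$. The operators $\rho_x:=\Pi_x/(|\mX|D\nu(v))$ form a cq-state of deficiency at most $\log(1/\nu(v))$, on which the POVMs succeed with probability at least $v$. Hence $v\leq\gamma\,\nu(v)^{-1/q}$. So $\nu(v)\leq\min\{1,(\gamma/v)^q\}$ in all cases, and
\[ \frac1D\,\Ex_x\|E(x)\|_q^q=\int_0^1qv^{q-1}\nu(v)\,dv\leq\gamma^q\Big(1+q\ln\frac1\gamma\Big)\leq\gamma^q\,\frac q\gamma\leq q|\mA|\,\gamma^q\;.\qedhere \]
\end{proof}

In general the sums define a weight that does not commute with the POVMs. The next lemma enlarges the weight so that it almost commutes with them. The series in its proof is an operator version of the iteration of Rubio de Francia \cite{RdF}.

\begin{lemma}\label{lem:commute}
Let $S_0>0$ and $0\leq E_1,\dots,E_L\leq1$. There is an $S\geq S_0$ with $\tr S=2\tr S_0$ and $\|[E_j,\ln S]\|\leq\ln(4L)$ for all $j$.
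\end{lemma}

\begin{proof}
The operator $U_j:=E_j+i(1-E_j^2)^{1/2}$ is unitary, and $E_j=(U_j+U_j^*)/2$. Let
\[ \Lambda(Z):=\frac1{2L}\sum_j\big(U_jZU_j^*+U_j^*ZU_j\big)\;,\qquad S:=\sum_{r=0}^\infty2^{-r}\Lambda^r(S_0)\;. \]
Then $\tr S=2\tr S_0$ and $S=S_0+\Lambda(S)/2$. So $U_jSU_j^*$ and $U_j^*SU_j$ are both at most $4LS$. Taking logarithms, we get for $K:=\ln S$ that
\[ -\ln(4L)\leq U_jKU_j^*-K\leq\ln(4L)\;. \]
Hence $[U_j,K]$ and $[U_j^*,K]$ have norm at most $\ln(4L)$, and so does their average.
\end{proof}

We can now prove the sampling theorem. The proof cuts the spectrum of $\ln S$ into overlapping windows, as in the IMS localization for Schr\"odinger operators \cite{CFKS}, and uses Lemma~\ref{lem:flat} in each window.

\begin{theorem}\label{thm:product}
For every sampling strategy and all $k\geq1$, $m\geq0$ and $q\geq\ell$,
\[ \omega_k(m)\leq2^{m/q}\left(\gamma(q)+30\sqrt{\ell/q}\right)^k\;. \]
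\end{theorem}

\begin{proof}
Let $\gamma:=\gamma(q)$, $\delta:=\sqrt{\ell/q}\leq1$ and $w:=\sqrt{\ell q}$. By Lemma~\ref{lem:tensor}, it suffices to show that $\gamma+30\delta$ is a $q$-bound.

Take $B^y_a\geq0$ such that $N_y:=\sum_aB^y_a$ has $\|N_y\|_q\leq1$. Let $S_0:=\sum_yN_y^q$, and restrict all operators to its support. We have $\tr S_0\leq|\mY|$, and $N_y\leq S_0^{1/q}$ by operator monotonicity. So there are POVMs $(E^y_a)_a$ with
\[ B^y_a\leq S_0^{\frac1{2q}}E^y_aS_0^{\frac1{2q}}\;. \]
Apply Lemma~\ref{lem:commute} to $S_0$ and the $|\mY||\mA|$ operators $E^y_a$. Let $K:=\ln S$ and $G:=S^{\frac1{2q}}$. By (\ref{eq:mono}), and since $E(x)$ is a convex combination of the $E^y_a$,
\begin{equation}\label{eq:setup}
\|B(x)\|_q\leq\|GE(x)G\|_q\;,\qquad\|[E(x),K]\|\leq\ell\;,\qquad\tr S\leq2|\mY|\;.
\end{equation}

Let $\chi(v):=\sqrt{2/w}\,\sin(\pi v/w)$ for $v\in[0,w]$, and $\chi(v):=0$ otherwise. Then $\int\chi^2=1$ and $\int(\chi')^2=\pi^2/w^2$. For real $r$ let $\chi_r:=\chi(K-r)$, so that $\int\chi_r^2\,dr=1$, and define
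\[ M_x:=\int\chi_rE(x)\chi_r\,dr\;. \]
Let $\hat\chi(\xi):=\int\chi(v)e^{-i\xi v}dv$. By Plancherel's theorem, $p(\xi):=|\hat\chi(\xi)|^2/(2\pi)$ is a probability density with second moment $\pi^2/w^2$, and
\[ \int\chi(\kappa-r)\chi(\kappa'-r)\,dr=\int e^{i\xi(\kappa-\kappa')}p(\xi)\,d\xi\;. \]
Comparing entries in an eigenbasis of $K$ shows that $M_x=\int e^{i\xi K}E(x)e^{-i\xi K}p(\xi)\,d\xi$. By (\ref{eq:setup}), conjugation with $e^{i\xi K}$ moves $E(x)$ by at most $\ell|\xi|$ in norm. Hence $\|E(x)-M_x\|\leq\pi\ell/w=\pi\delta$, and
\begin{equation}\label{eq:error}
\|G(E(x)-M_x)G\|_q\leq\pi\delta\,(\tr S)^{1/q}\leq\pi e\,\delta\leq9\delta\;.
\end{equation}

Let $P_r$ be the spectral projector of $K$ for $[r,r+w]$, and let $Z_r:=GP_rE(x)P_rG$. Since $\chi_r$ commutes with $G$ and $\chi_r=\chi_rP_r$, we have $GM_xG=\int\chi_rZ_r\chi_r\,dr$. We also have $\chi_r^2\leq2/w$ and $\|GP_r\|^{2q}\leq e^{r+w}$. So (\ref{eq:jensen}) gives
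\[ \|GM_xG\|_q^q\leq\frac2w\int e^{r+w}\,\|P_rE(x)P_r\|_q^q\,dr\;. \]
The operators $P_rE^y_aP_r$ are POVMs on the range of $P_r$, so Lemma~\ref{lem:flat} applies with $D=\tr P_r$. An eigenvalue $\kappa$ of $K$ is counted in $\tr P_r$ only for $r\in[\kappa-w,\kappa]$, which implies $\int e^r\tr P_r\,dr\leq w\tr S$. Therefore
\[ \Ex_x\|GM_xG\|_q^q\leq2e^w\cdot q|\mA|\gamma^q\cdot2|\mY|=q\,e^{\ell+w}\gamma^q\leq e^{3w}\gamma^q\;, \]
where we used $\ell\leq w$ and $\ln q\leq\sqrt q\leq w$. The $q$-th root of the right side is $e^{3\delta}\gamma\leq\gamma+20\delta$. Together with (\ref{eq:setup}), (\ref{eq:error}) and the triangle inequality, this gives $(\Ex_x\|B(x)\|_q^q)^{1/q}\leq\gamma+29\delta$.
\end{proof}

Product states show that $\omega_k(km)\geq\omega_1(m)^k$. So no number smaller than $\gamma(q)$ can replace the bracket in Theorem~\ref{thm:product}. The supremum in $\gamma(q)$ accounts for adversaries who spend their knowledge unevenly on the blocks, an obstacle to direct product theorems that was pointed out by Shaltiel in \cite{Sha}. We will use the theorem for blocks of $n$ bits with $q=\Theta(n)$. The error term then vanishes whenever $\log(|\mY||\mA|)=o(n)$.

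\section{A Z-Channel from a Disjointness Test}\label{sec:Z}

In this section we treat one block. Fix $0<\alpha<1$, let $n$ be large, and put $h:=\lfloor\alpha n\rfloor$ and $s:=\lceil n^{1/3}\rceil$. Let $\mX$ consist of the subsets of $[n]$ of size $h$, and let $\mY:=[n]^s$. A tuple $y$ stands for the set of its entries.

Under $\mu_0(\cdot\mid x)$, the entries of $y$ are independent and uniform on $[n]\setminus x$. Under $\mu_1(\cdot\mid x)$, we draw $y$ in the same way and then replace a uniformly chosen entry by a uniform element of $x$. So $x$ and $y$ are disjoint under $\mu_0$, and intersect under $\mu_1$.

The next theorem compares the acceptance probabilities under the two distributions by their ratio, as the classical corruption bound does \cite{Raz,GW}. The idea is that a test on $s$ independent entries hardly depends on any single one of them. An element that has a noticeable effect on the test therefore almost certainly belongs to $x$.

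\begin{theorem}\label{thm:Z}
There is a sequence $\delta_n\to0$, depending only on $\alpha$, with the following property. Let $\rho_{XQ}$ be a cq-state on $\mX$ of deficiency at most $m$, let $0\leq E^y\leq1$ for $y\in\mY$, and let
\[ a_b:=\sum_{x,y}\mu_b(y\mid x)\tr(\rho_xE^y)\qquad\text{for }b\in\{0,1\}\;. \]
Then there is a $t\in[0,1]$ such that
\[ a_1\geq(1-t)a_0-\delta_n\qquad\text{and}\qquad I(\alpha,t)\leq\frac mn+\delta_n\;. \]
\end{theorem}

\begin{proof}
Given $x$, let $Z$ be an $s\times s$ matrix whose entries are independent and uniform on $[n]\setminus x$. Let $Z_j$ be its $j$th row, and let $Z_j^i$ be this row with its $j$th entry replaced by $i\in[n]$. Define
\[ A:=\frac1s\sum_{j=1}^sE^{Z_j}\;,\qquad D_i:=\frac1s\sum_{j=1}^s\big(E^{Z_j}-E^{Z_j^i}\big)\;. \]
These operators are determined by $Z$ alone, and $D_i\leq A$. We have
\begin{equation}\label{eq:mean}
\sum_x\Ex_Z\tr(\rho_xA)=a_0\;,\qquad\sum_x\Ex_Z\,\Ex_{i\in x}\tr(\rho_xD_i)=a_0-a_1\;.
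\end{equation}

We claim that for every $x$,
\begin{equation}\label{eq:var}
\Ex_Z\,\Ex_{i\notin x}\,D_i^2\leq\frac2s\;.
\end{equation}
Let $y$ be drawn from $\mu_0(\cdot\mid x)$, and let $F_j(i):=\Ex[E^y]-\Ex[E^y\mid y_j=i]$ for $i\notin x$. The operators $F_j(y_j)$ are independent and have mean zero. Furthermore, $\Ex[E^yF_j(y_j)]=\Ex[F_j(y_j)E^y]=-\Ex[F_j(y_j)^2]$. Thus
\[ 0\leq\Ex\Big(E^y+\sum_jF_j(y_j)\Big)^2=\Ex(E^y)^2-\sum_j\Ex_{i\notin x}F_j(i)^2\;, \]
so the last sum is at most $1$. For fixed $i\notin x$, the $s$ differences in $D_i$ are independent, have norm at most $1$, and have means $F_j(i)$. Hence
\[ \Ex_ZD_i^2\leq\Big(\frac1s\sum_jF_j(i)\Big)^2+\frac1s\leq\frac1s\sum_jF_j(i)^2+\frac1s\;. \]
Averaging over $i$ gives (\ref{eq:var}).

Next we add $Z$ to the side information and filter the state with $A$. Let $\eta:=s^{-1/5}$ and $W:=(A+\eta)^{1/2}$. By (\ref{eq:mean}), the operators
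\[ \tau_{xz}:=\frac{\Pr[Z=z\mid x]}{a_0+\eta}\;W\rho_xW \]
form a normalized state $\tau_{XZQ}$, where $W$ is evaluated at $Z=z$. With $\sigma$ as in (\ref{eq:def}), we have for all $x$ and all $z\in[n]^{s\times s}$
\[ \tau_{xz}\leq\frac{2^m}{|\mX|\,\eta\,(n-h)^{s^2}}\;W\sigma W\;. \]
The right side does not depend on $x$, and $\tr(W\sigma W)\leq2$. Summing these traces over $z$ gives
\begin{equation}\label{eq:lower}
H_{\min}(X\mid ZQ)_\tau\geq\log\binom nh-m-\log\frac2\eta-s^2\log\frac n{n-h}=nH(\alpha)-m-o(n)\;.
\end{equation}

Let $T_i:=W^{-1}D_iW^{-1}$. Since $D_i\leq A$, we have $T_i\leq1$. Its spectral projector $\Pi_i$ for $(\eta,1]$ therefore satisfies
\begin{equation}\label{eq:proj}
T_i-\eta\leq\Pi_i\leq T_i^2/\eta^2\;.
\end{equation}
Let $X_i$ be the bit that indicates whether $i\in X$. In the state $\tau$, choose $J\in[n]$ uniformly, measure $\Pi_J$, and call the outcome $V$. Since all sets have size $h$, we have $\Pr[X_J=1]=h/n$, and conditioning on $X_J$ does not change the state $\tau$. Let
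\[ t:=\Pr[V=1\mid X_J=1]\;,\qquad t':=\Pr[V=1\mid X_J=0]\;. \]
By (\ref{eq:mean}) and (\ref{eq:proj}), we have $t\geq(a_0-a_1)/(a_0+\eta)-\eta$. So $a_0-a_1\leq ta_0+3\eta$, which is the first inequality of the theorem. By (\ref{eq:proj}), $W^{-2}\leq1/\eta$ and (\ref{eq:var}),
\[ t'\leq\frac1{\eta^2(a_0+\eta)}\sum_x\Ex_Z\,\Ex_{i\notin x}\tr(\rho_xD_iW^{-2}D_i)\leq\frac2{s\eta^4}=2\eta\;. \]

We finish with an entropy argument as in \cite{Nayak}. Subadditivity of the conditional entropy and data processing give
\[ H_{\min}(X\mid ZQ)_\tau\leq H(X\mid ZQ)_\tau\leq\sum_iH(X_i\mid ZQ)_\tau\leq nH(X_J\mid V)\;. \]
The entropy $H(X_J\mid V)$ is a uniformly continuous function of $(h/n,t,t')\in[0,1]^3$, whose value at $(\alpha,t,0)$ is $H(\alpha)-I(\alpha,t)$. So it equals $H(\alpha)-I(\alpha,t)+o(1)$, and (\ref{eq:lower}) gives the second inequality. All error terms are bounded in terms of $\alpha$ and $n$ only.
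\end{proof}

\section{Tight Bounds for Disjointness}\label{sec:disj}

In our protocols, Alice sends her set through a Z-channel. The next lemma simulates this with a covering family and a random permutation, following the construction of classical random access codes in \cite{ANTV}.

\begin{lemma}\label{lem:sketch}
Let $t\in[0,1]$. With shared randomness and $nC(t)+O(\log n)$ bits, Alice can describe a random subset of her set $x\subseteq[n]$ that contains each element of $x$ with probability at least $t$. The implied constant is absolute.
\end{lemma}

\begin{proof}
Alice first sends $h:=|x|$, and we may assume $h\geq1$. Let $l:=\lceil th\rceil$ and $l':=\lfloor th\rfloor$. A uniform set of size $l$ lies in a given set of size $h$ with probability $1/N$, where
\[ N=\frac{\binom nl}{\binom hl}\leq n\,\frac{\binom n{l'}}{\binom h{l'}}\leq n(n+1)\,2^{nI(h/n,\,l'/h)}\leq n(n+1)\,2^{nC(t)}\;. \]
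Since $2^ne^{-n}<1$, the union bound shows that there is a list of $\lceil nN\rceil$ sets of size $l$ such that every set of size $h$ contains one of them. The players apply a shared uniform permutation of $[n]$ to all sets in the list. Alice sends the index of the first one that lies in $x$. By symmetry it is a uniform subset of $x$ of size $l$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Let $t_0:=(1-2\eps)/(1-\eps)$, and choose $\alpha$ with $I(\alpha,t_0)=C(t_0)$. Since $C(t_0)>0$, we have $0<\alpha<1$. Run a protocol of cost $m$ on a uniform element of $\mX$, and let $E^y$ be Bob's operator for the answer ``disjoint''. Then $a_0\geq1-\eps$ and $a_1\leq\eps$. The number $t$ from Theorem~\ref{thm:Z} satisfies $(1-t)(1-\eps)\leq\eps+\delta_n$, so $t\geq t_0-2\delta_n$. Hence $m/n\geq I(\alpha,t)-\delta_n\geq C(t_0)-o(1)$.

For the protocol, use Lemma~\ref{lem:sketch} with parameter $t_0$. If the subset meets Bob's set, he answers ``intersecting''. Otherwise he answers ``disjoint'' with probability $1-\eps$. His error is $\eps$ on disjoint sets, and at most $(1-t_0)(1-\eps)=\eps$ on intersecting sets.
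\end{proof}

For $k$ instances we need a dual form of $\Phi$. Let
\[ g(u):=\max_{(\theta,t)\in\Omega_R}\theta\log(u+t)\;,\qquad\text{so that}\qquad\Phi(R)=\inf_{u>0}\frac{2^{g(u)}}{1+u}\;. \]
The variables $(\theta,\theta t)$ range over a triangle. In these variables $\theta\log(u+t)$ is concave and $\theta C(t)$ is convex, since they are the perspectives of a concave and a convex function. Both are continuous. So $g(u)$ is the value of a convex program on a compact set. In particular $g(u)$ is concave in $R$, and hence so is $\log\Phi(R)$. Taking $t=0$ and $\theta\in\{0,1\}$ shows that $\Phi(R)\geq\frac12$. It follows that $\Phi$ is continuous on $(0,1)$.

\begin{lemma}\label{lem:dual}
For all $0<R<1$, $u>0$ and $\zeta>0$, there are $\lambda>0$ and $0<\alpha<1$ such that
\[ \max\{1,u+t\}\,2^{\lambda(R-I(\alpha,t))}\leq2^{g(u)+\zeta}\qquad\text{for all }t\in[0,1]\;. \]
\end{lemma}

\begin{proof}
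The point $\theta=0$ is strictly feasible. So there is a Lagrange multiplier $\lambda\geq0$ with
\[ \theta\big(\log(u+t)-\lambda C(t)\big)+\lambda R\leq g(u)\qquad\text{for all }\theta,t\in[0,1]\;. \]
For $\theta=0$ this gives $\lambda R\leq g(u)$. The function $\log(u+t)-\lambda I(\alpha,t)$ is concave in $t$ and convex in $\alpha$. So the case $\theta=1$ and the minimax theorem give an $\alpha\in[0,1]$ with
\[ \log(u+t)+\lambda(R-I(\alpha,t))\leq g(u)\qquad\text{for all }t\;. \]
Since $I\geq0$, the claimed inequality holds with $\zeta=0$. By uniform continuity, we can move $\lambda$ and $\alpha$ into the open ranges at a loss of at most $\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Fix $u,\zeta>0$ and take $\lambda$ and $\alpha$ from Lemma~\ref{lem:dual}. Consider the sampling strategy with $\mX$ and $\mY$ as in Section~\ref{sec:Z}, with $\mu:=(u\mu_0+\mu_1)/(1+u)$, and with $f$ the disjointness function. Let $q:=n/\lambda$.

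Take an adversary for one block whose state has deficiency at most $m$. With $t$ from Theorem~\ref{thm:Z}, its success probability is
\[ \frac{ua_0+1-a_1}{1+u}\leq\frac{1+(u+t-1)a_0}{1+u}+\delta_n\leq\frac{\max\{1,u+t\}}{1+u}+\delta_n\;, \]
and $2^{-m/q}\leq2^{-\lambda I(\alpha,t)+\lambda\delta_n}$. Lemma~\ref{lem:dual} now implies
\[ 2^{\lambda R}\,\gamma(q)\leq\frac{2^{g(u)+\zeta}}{1+u}+o(1)\;. \]
Since $\ell=\ln(8n^s)=o(q)$, Theorem~\ref{thm:product} applies for large $n$ and gives
\[ \omega_k(Rkn)\leq\left(\frac{2^{g(u)+\zeta}}{1+u}+o(1)\right)^k\;, \]
where $o(1)$ does not depend on $k$. A protocol of cost at most $Rkn$, run on a uniform element of $\mX^k$, is an adversary with deficiency at most $Rkn$. So its worst-case success probability is at most $\omega_k(Rkn)$. As $u$ and $\zeta$ were arbitrary, the first statement follows.

In the protocol, the players use shared randomness to guess the number $d\in\{0,\dots,k\}$ of disjoint instances uniformly. They then choose parameters that depend on $d$. The function $\theta k\log(u+t)-d\log u$ is concave in $(\theta,\theta t)$ and convex in $\log u$. By the minimax theorem, there is a pair $(\theta,t)\in\Omega_R$ with
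\begin{equation}\label{eq:saddle}
\inf_{u>0}\frac{(u+t)^{\theta k}}{u^d}=\inf_{u>0}\frac{2^{kg(u)}}{u^d}\geq\Phi(R)^k\inf_{u>0}\frac{(1+u)^k}{u^d}\geq\Phi(R)^k\binom kd\;.
\end{equation}
Letting $u\to\infty$ shows that $\theta k\geq d$, so $j:=\lfloor\theta k\rfloor\geq d$. We claim that, with $0^0=1$,
\begin{equation}\label{eq:coef}
\binom jd\,t^{j-d}\geq\frac{\Phi(R)^k}{(k+2)^2}\binom kd\;.
\end{equation}
If $t=0$, then (\ref{eq:saddle}) forces $\theta k=d$, and the left sides of (\ref{eq:saddle}) and (\ref{eq:coef}) are both $1$. If $t>0$, let $u:=t(d+1)/(j-d+1)$. Then $u+t\leq k+2$, and $\binom jdu^dt^{j-d}$ is the largest of the $j+1$ terms in the expansion of $(u+t)^j$. So $(u+t)^{\theta k}\leq(k+2)(j+1)\binom jdu^dt^{j-d}$, and (\ref{eq:coef}) follows from (\ref{eq:saddle}).

The players select $j$ of the $k$ instances uniformly, and apply Lemma~\ref{lem:sketch} with parameter $t$ to each of them independently. This takes at most $Rkn+O(k\log n)$ bits. Bob answers ``disjoint'' exactly for those selected instances in which Alice's subset misses his set.

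The guess $d$ is right with probability $1/(k+1)$. In this case all disjoint instances are selected with probability $\binom jd/\binom kd$. Given this, Bob finds an intersection in all the other $j-d$ selected instances with probability at least $t^{j-d}$, and then all his answers are correct. By (\ref{eq:coef}), the success probability is at least $\Phi(R)^k/(k+2)^3$ on every input.
\end{proof}

The last lemma of this section places $\Phi(R)$ strictly between the value for one instance, which is $1/(2-t_R)$ by Corollary~\ref{cor:one}, and the value attained by random access codes.

\begin{lemma}\label{lem:compare}
Let $0<R<1$, and define $t_R$ by $C(t_R)=R$. Then
\[ \frac1{2-t_R}<\Phi(R)\leq\frac{1+t_R}2<1-H^{-1}(1-R)\;. \]
\end{lemma}

\begin{proof}
The pairs $(1,t_R)$ and $(R,1)$ lie in $\Omega_R$. So $2^{g(u)}/(1+u)$ is at least the strictly increasing function $(u+t_R)/(1+u)$, and at least the decreasing function $(1+u)^{R-1}$. For $u$ slightly larger than $1-t_R$, both exceed $1/(2-t_R)$. This proves the first inequality.

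For the second, take $u=1$. If $(\theta,t)\in\Omega_R$, then $C(\theta t)\leq\theta C(t)\leq R$, and therefore $(1+t)^\theta\leq1+\theta t\leq1+t_R$.

The third follows from the strict concavity of $H$, since
\[ 1-R\leq1-I(\tfrac12,t_R)=\Big(1-\frac{t_R}2\Big)H\Big(\frac{1-t_R}{2-t_R}\Big)<H\Big(\frac{1-t_R}2\Big)\;.\qedhere \]
\end{proof}

As $R\to0$ we have $t_R=\Theta(R)$, and hence $\Phi(R)=\frac12+\Theta(R)$. For random access codes the corresponding value is $\frac12+\Theta(\sqrt R)$.

\section{A Quantum Advantage from Short Blocks}\label{sec:example}

It is well known that one qubit encodes two bits better than one bit does \cite{ANTV}, also when the two bits are requested with different probabilities \cite{AGK}. This does not by itself give an advantage for $k$ blocks, because a classical encoder can treat all blocks jointly. We show that for a suitable bias the advantage survives.

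\begin{theorem}\label{thm:example}
Let $X$ consist of $k$ pairs of bits. From each pair independently, sample the first bit with probability $60/71$ and the second bit otherwise. For uniform $X$ there is an encoding $Q$ into $k$ qubits, so that $H_{\min}(X\mid Q)\geq k$, from which the sample can be guessed with probability $(66/71)^k$. For every distribution of $X$ and classical $Q$ with $H_{\min}(X\mid Q)\geq k$, the probability is at most $(66/71)^k\,e^{-k/25000}$.
\end{theorem}

\begin{proof}
Since $60^2+11^2=61^2$, we can encode the pair $x_1x_2$ in the qubit with Bloch vector $\big((-1)^{x_1}\frac{60}{61},(-1)^{x_2}\frac{11}{61},0\big)$. Measuring along the requested axis succeeds with probability
\[ \frac12+\frac{60^2+11^2}{2\cdot61\cdot71}=\frac{66}{71}\;. \]

For the classical bound let $q:=5/2$. For numbers $b_0,b_1,c\geq0$, convexity gives
\[ (b_0+c)^q+(b_1+c)^q\leq(b_0+b_1+c)^q+c^q\;. \]
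Let $B^y_a\geq0$ be diagonal, where $y\in\{1,2\}$ and $N_y:=B^y_0+B^y_1$ has $\|N_y\|_q\leq1$. We apply the inequality to each diagonal entry, first to the sum over $x_1$ and then to the sum over $x_2$. This gives
\begin{align*}
\sum_{x_1,x_2}\|60B^1_{x_1}+11B^2_{x_2}\|_q^q&\leq\|60N_1+11N_2\|_q^q+\|60N_1\|_q^q+\|11N_2\|_q^q\\
&\leq71^q+60^q+11^q\;.
\end{align*}
So the diagonal case of Lemma~\ref{lem:tensor} applies with $\Gamma^q=(71^q+60^q+11^q)/(4\cdot71^q)$ and $m=k$. The success probability is therefore at most
\[ \Big(\frac{66}{71}\Big)^k\left(\frac{71^q+60^q+11^q}{2\cdot66^q}\right)^{k/q}\;. \]
From $\sqrt{71}<8.427$, $\sqrt{60}<7.746$ and $\sqrt{11}<3.317$, the numerator is less than $70768$. From $\sqrt{66}>8.124$, the denominator is more than $70776$. Finally, $(70768/70776)^{2/5}<e^{-1/25000}$.
\end{proof}

\section{Open Problems}

Corollary~\ref{cor:many} determines the exponent only in the limit $n\to\infty$. We do not know it for fixed $n\geq2$, nor whether quantum messages then improve it on worst-case inputs. We also do not know the second-order term in Corollary~\ref{cor:one}, or whether the error term in Theorem~\ref{thm:product} has to depend on $|\mY|$.

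\end{document}
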